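# Metric-Entropy Bounds on the Iteration-Complexity of Alternating Minimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We improve the $O(1/\epsilon)$ iteration-complexity of the accelerated alternating minimization algorithm (AMA) for two-block constrained convex optimization. Our method solves the two usual AMA subproblems, but selects their centers from a log-concave density and recovers the primal solution with optimized averaging weights. For every compact convex domain and every scale $r$, the radius of the domain in the known bound can be replaced by $r$, up to one logarithm, at the additive cost of the metric entropy at that scale. The new bound is never of larger order than the old one. Entropy of order $r^{-a}$, $a\ne2$, gives the rate $O(k^{-1-1/a})$ on both the objective residual and the feasibility gap, without smoothness, Lipschitz continuity or strong convexity. We prove that these rates are sharp, and that our bound is optimal within one logarithmic factor on every domain invariant under coordinate sign changes.

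**Keywords:** Alternating minimization algorithm · primal solution recovery · metric entropy · Wills functional · oracle complexity

## 1 Introduction

This paper asks how many alternating minimization steps are needed to solve the constrained convex problem

$$
f^\star:=\min_{x=(u,v)}\big\{f(x):=g(u)+h(v)\ :\ Au+Bv=c,\ u\in\mathcal U,\ v\in\mathcal V\big\}.\tag{1}
$$

Here $g,h$ are proper closed convex functions, $\mathcal U\subseteq\mathbb R^{p_1}$ and $\mathcal V\subseteq\mathbb R^{p_2}$ are closed convex sets, and $c\in\mathbb R^n$.

Tseng's AMA [23] requires one strongly convex block. Tran-Dinh [21] removed this requirement by adding to $g$ a multiple of a nonnegative prox-function, with modulus $\mu_p$ and maximum $D_{\mathcal U}$ on $\mathcal U$. His main result [21, Theorem 2] states that an accelerated AMA, started from the zero multiplier, reduces the objective residual and the feasibility gap to $\epsilon$ in

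$$
O\Big(\|A\|\sqrt{D_{\mathcal U}/\mu_p}\ \frac R\epsilon\Big),\qquad R=\max\{1,\|\lambda^\star\|\},\tag{2}
$$

iterations, where $\lambda^\star$ is a Lagrange multiplier. Later methods removed the fixed smoothing parameter and the averaging [22], and exact constants are known for the KKT residual of accelerated linearized ADMM [3]. The order $1/\epsilon$ is unchanged in these results. It is optimal over Euclidean balls of large dimension [18, 26].

Faster rates have recently been found for related problems with particular geometries. Matrix games can be solved with $\tilde O(\epsilon^{-2/3})$ matrix-vector products [6]. Lipschitz or smooth convex functions can be minimized faster on an $\ell_q$ ball when regularity is measured in a weaker norm, by controlling the movement of Steiner-type centers [9, 11, 12]. Low-dimensional blocks in saddle-point problems are exploited in [4]. The works [9, 11, 12] are the closest to ours. Through Moreau smoothing they also apply to sums of Lipschitz functions on such balls, with Lipschitz constants in place of $R$. We treat arbitrary closed convex objectives and arbitrary compact convex domains.

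Our approach has two parts. We first show that an AMA step gives a cut that survives Gaussian noise of a fixed size. This bounds the number of iterations by a relative entropy with respect to any log-concave density. We then construct a suitable density from a net of the domain.

**Our contributions.** Let $\Delta$ be the radius of $\mathcal U$, and let $H_{\mathcal U}(r)$ be the logarithm of its Euclidean covering number at scale $r$.

a) We give an AMA variant that, for any $r\in(0,\Delta]$, finds an $\epsilon$-solution of (1) within
$$
1+22H_{\mathcal U}(r)+352\,\frac{\|A\|R\,r}{\epsilon}\log_2\frac{2\Delta}r
$$
iterations. The choice $r=\Delta$ recovers (2) for the Euclidean prox-function.

b) If $H_{\mathcal U}(r)=O(r^{-a})$ with $a\neq2$, the complexity is $O(\epsilon^{-a/(1+a)})$, with no logarithm. On bounded monotone vectors, for instance, we obtain the rate $O(1/k^2)$ in every dimension. In [21] this rate requires strong convexity.

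c) We prove a lower bound for deterministic methods that may use any prox-functions. It shows that the exponents in b) are sharp, and that a) is optimal within one logarithm for each unconditional domain.

These are bounds on the number of subproblems and matrix-vector products. Selecting a center requires no access to $g$ or $h$, but costs much more than a momentum step. We claim no improvement in arithmetic cost.

Several ingredients are borrowed. Centroid cuts go back to Levin and Newman [8, 17], cuts from proximal steps appear in [20], and weights computed from cuts are the accuracy certificates of [16]. Soft updates of log-concave densities are used in contextual search [19], and comparison with a Gaussian is standard in Bayesian regret analysis [5]. Mourtada [15] relates the Wills functional to coding and metric complexity.

**Paper organization.** Section 2 collects the assumptions and tools. Section 3 presents the algorithm, and Section 4 proves the main theorem. Section 5 gives the lower bound, Section 6 treats structured domains, and Section 7 concludes. The one-step estimate is proved in the appendix.

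## 2 Primal-dual setting and geometric tools

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the Euclidean unit ball, and $G$ is a standard Gaussian vector.

### 2.1 The assumptions

We fix a factorization
$$
A=A_0M,\qquad M\in\mathbb R^{p\times p_1},\qquad \|A_0\|^2\le L,\quad L>0,
$$
and use the prox-functions $\frac12\|Mu-\hat w\|^2$ with varying center $\hat w$. The basic choice is $M=I$, $L=\|A\|^2$. Another is $M=A$, $L=1$.

**Assumption A.1.** Problem (1) has a solution $x^\star=(u^\star,v^\star)$ and a multiplier $\lambda^\star$, that is,
$$
f^\star\le f(x)+\langle\lambda^\star,c-Au-Bv\rangle\qquad\text{for all }x\in\mathcal U\times\mathcal V.\tag{3}
$$
The subproblems in (8) below have solutions.

**Assumption A.2.** We know a compact convex set $K\subset\mathbb R^p$ that contains $Mu^\star$. Its smallest enclosing ball has radius $\Delta>0$.

When $\mathcal U$ is bounded, as it is in [21, Theorem 2], we can take $K=M\mathcal U$.

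### 2.2 Approximate solutions

**Definition 1.** A point $\bar x\in\mathcal U\times\mathcal V$ is an *$\epsilon$-solution* if $|f(\bar x)-f^\star|\le\epsilon$ and $\|A\bar u+B\bar v-c\|\le\epsilon$.

For a compact convex set $\Lambda\subset\mathbb R^n$, our algorithm will guarantee
$$
f(\bar x)-f^\star+\max_{\lambda\in\Lambda}\langle\lambda,c-A\bar u-B\bar v\rangle\le\epsilon.\tag{4}
$$
Suppose that $R\ge\max\{1,\|\lambda^\star\|\}$ and $\Lambda=2R\,\mathbb B$, and let $t$ be the feasibility gap of $\bar x$. Then (3) and (4) give
$$
-Rt\le f(\bar x)-f^\star\le\epsilon-2Rt.
$$
Hence $t\le\epsilon/R$, and $\bar x$ is an $\epsilon$-solution. The same argument controls feasibility in any other norm, provided that $R$ and $\Lambda$ are defined with the dual norm.

### 2.3 Metric entropy and the Wills functional

An *$r$-net* of $K$ is a set $S\subseteq K$ with $K\subseteq S+r\mathbb B$. The *metric entropy* $H_K(r)$ is the natural logarithm of the least size of an $r$-net. Since $K$ contains the center of its smallest enclosing ball, $H_K(\Delta)=0$.

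**Definition 2.** A pair $(m,r)$ with $m\ge0$ and $r>0$ is *admissible* for $K$ if, for every $\sigma>0$, there is a log-concave probability density $\varphi$ such that
$$
\mathrm{KL}\big(\mathcal N(w,\sigma^2I)\,\|\,\varphi\big)\le m+r^2/\sigma^2\qquad\text{for all }w\in K.
$$

Here $\mathrm{KL}$ denotes relative entropy. Taking $\varphi=\mathcal N(0,\sigma^2I)$ shows that $(0,\rho)$ is admissible for $\rho\mathbb B$.

For a nonempty compact set $S\subset\mathbb R^p$, define its Gaussian width and its Wills functional by
$$
\omega(S):=\mathbb E\max_{w\in S}\langle G,w\rangle,\qquad
W_\sigma(S):=(2\pi\sigma^2)^{-p/2}\int e^{-\operatorname{dist}(y,S)^2/(2\sigma^2)}\,dy.
$$
By its definition, $W_\sigma$ is translation invariant, monotone under inclusion, and subadditive under unions. The McMullen–Vitale inequality [13, 25], applied to $\operatorname{conv}S$, gives
$$
\ln W_\sigma(S)\le\omega(S)/\sigma.\tag{5}
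$$
We also use the standard bound
$$
\omega(\operatorname{conv}S)=\omega(S)\le r\sqrt{2\ln|S|}\qquad\text{for finite }S\subset r\mathbb B.\tag{6}
$$

If $C$ is compact and convex, the probability density $\varphi_C\propto e^{-\operatorname{dist}(\cdot,C)^2/(2\sigma^2)}$ is log-concave. Since $\mathbb E\operatorname{dist}(w+\sigma G,C)^2\le\operatorname{dist}(w,C)^2+p\sigma^2$, it satisfies
$$
\mathrm{KL}\big(\mathcal N(w,\sigma^2I)\,\|\,\varphi_C\big)\le\ln W_\sigma(C)+\frac{\operatorname{dist}(w,C)^2}{2\sigma^2}.\tag{7}
$$

Finally, we call a point a *center* of an integrable density if every closed halfspace containing it carries at least $1/3$ of the total mass. The centroid of a log-concave density is a center, because Grünbaum's inequality gives the fraction $1/e$ [10, Section 5].

## 3 The centered primal-dual alternating minimization algorithm

Fix $\gamma>0$ and $\eta:=\gamma/L$. The AMA step at $\hat z=(\hat w,\hat\lambda)\in\mathbb R^p\times\mathbb R^n$ is
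$$
\left\{\begin{aligned}
\tilde u&\in\arg\min_{u\in\mathcal U}\Big\{g(u)-\langle\hat\lambda,Au\rangle+\frac\gamma2\|Mu-\hat w\|^2\Big\},\\
\tilde v&\in\arg\min_{v\in\mathcal V}\Big\{h(v)-\langle\hat\lambda,Bv\rangle+\frac\eta2\|c-A\tilde u-Bv\|^2\Big\},\\
\tilde\lambda&:=\hat\lambda+\eta\,\xi,\qquad \xi:=c-A\tilde u-B\tilde v.
\end{aligned}\right.\tag{8}
$$
This is the step of [21] with a movable prox-center. For $M=I$ it is also a linearized ADMM step (see [2]), and for $M=A$ it is an ADMM step. With $\tilde x:=(\tilde u,\tilde v)$ and $\delta:=M\tilde u-\hat w$, define
$$
\ell(w,\lambda):=\langle\gamma\delta+\eta A_0^T\xi,\,w-M\tilde u\rangle+\langle\xi,\lambda-\tilde\lambda\rangle,\qquad q:=-\ell(\hat z).\tag{9}
$$
The next lemma, proved in the appendix, contains everything we need about one step.

**Lemma 1.** *The affine function $\ell$ satisfies*
$$
f(\tilde x)-f^\star+\langle\lambda,\xi\rangle\le\ell(Mu^\star,\lambda)\qquad\text{for all }\lambda\in\mathbb R^n,\tag{10}
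$$
$$
\gamma^{-1}\|\nabla_w\ell\|^2+\eta\|\nabla_\lambda\ell\|^2\le2q.\tag{11}
$$
*In particular, $q\ge0$.*

By (10), it suffices to find an average of such functions that is at most $\epsilon$ on $K\times\Lambda$. The algorithm therefore concentrates its density where all previous functions are large.

---

**Algorithm 1** (*Centered primal-dual AMA*)

**Initialization:**

1. Choose $\epsilon>0$, a compact convex set $\Lambda$, and admissible pairs $(m_1,r_1)$ for $K$ and $(m_2,r_2)$ for $\Lambda$.
2. Set $\gamma:=\sqrt L\,r_2/r_1$, $\eta:=\gamma/L$, $\sigma_1^2:=\epsilon/(4\gamma)$ and $\sigma_2^2:=\eta\epsilon/4$.
3. Set $\pi_0(w,\lambda):=\varphi_1(w)\varphi_2(\lambda)$, where $\varphi_i$ is the density from Definition 2 at scale $\sigma_i$.

**For** $k=0,1,\dots$ **do**

4. Choose a center $\hat z^k$ of $\pi_k$.
5. Perform (8) at $\hat z^k$ to obtain $\tilde x^k$, and form $\ell_k$ and $q_k$ by (9).
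6. If there are weights $\alpha_i\ge0$ with $\sum_{i=0}^k\alpha_i=1$ and $\max_{K\times\Lambda}\sum_{i=0}^k\alpha_i\ell_i\le\epsilon$, **return** $\bar x:=\sum_{i=0}^k\alpha_i\tilde x^i$.
7. Set $\displaystyle\pi_{k+1}(z):=\pi_k(z)\exp\Big(-\frac{(\epsilon-\ell_k(z))_+}{\epsilon+q_k}\Big)$.

---

Each $\pi_k$ is log-concave and integrable, so Step 4 is well defined. Step 6 is a convex problem that involves only the stored affine functions, $K$ and $\Lambda$.

**Theorem 1.** *Algorithm 1 returns a point $\bar x\in\mathcal U\times\mathcal V$ satisfying (4) after at most*
$$
1+11(m_1+m_2)+\frac{88\sqrt L\,r_1r_2}{\epsilon}\tag{12}
$$
*iterations.*

*Proof.* At termination, (4) follows by averaging (10) with the weights $\alpha_i$, using the convexity of $f$ and $Mu^\star\in K$.

Suppose that the first $k\ge1$ iterations do not terminate. By the minimax theorem, there is $z^\circ\in K\times\Lambda$ with $\ell_i(z^\circ)>\epsilon$ for all $i<k$. We bound $Z_k:=\int\pi_k$ from both sides, noting that $Z_0=1$.

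The set $\{z:\ell_i(z)\le\ell_i(\hat z^i)\}$ carries at least $1/3$ of the mass of $\pi_i$. On this set, the factor in Step 7 is at most $e^{-1}$, and elsewhere it is at most $1$. Therefore
$$
\ln Z_k\le k\ln\Big(1-\frac{1-e^{-1}}3\Big)\le-0.236\,k.\tag{13}
$$

Next, let $\zeta$ have the Gaussian law $\nu$ with mean $z^\circ$ and covariance $\operatorname{diag}(\sigma_1^2I,\sigma_2^2I)$. For $i<k$, the variable $\ell_i(\zeta)$ is Gaussian with mean greater than $\epsilon$. By (11), its variance is
$$
\frac\epsilon4\Big(\gamma^{-1}\|\nabla_w\ell_i\|^2+\eta\|\nabla_\lambda\ell_i\|^2\Big)\le\frac{\epsilon q_i}2\le\frac{(\epsilon+q_i)^2}8.
$$
The positive part of a standard Gaussian variable has mean $1/\sqrt{2\pi}$, so
$$
\mathbb E\,\frac{(\epsilon-\ell_i(\zeta))_+}{\epsilon+q_i}\le\frac1{4\sqrt\pi}\le0.142.
$$
Jensen's inequality now gives
$$
\ln Z_k=\ln\mathbb E\frac{\pi_k(\zeta)}{\nu(\zeta)}\ge-\mathrm{KL}(\nu\|\pi_0)-0.142\,k.\tag{14}
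$$

Combining (13), (14) and Definition 2, we obtain
$$
\frac k{11}\le\mathrm{KL}(\nu\|\pi_0)\le m_1+m_2+\frac{4\gamma r_1^2}\epsilon+\frac{4Lr_2^2}{\gamma\epsilon}=m_1+m_2+\frac{8\sqrt L\,r_1r_2}\epsilon.
$$
This proves (12). $\square$

**Remark 1.** Step 4 does not need an exact centroid. An isotropic log-concave density on the line is bounded by $1$ [10, Section 5]. Hence any point within distance $1/e-1/3$ of the centroid, in the inverse-covariance norm, is a center. Such points can be estimated by sampling, as in [1, 10].

## 4 The iteration-complexity in terms of metric entropy

It remains to find admissible pairs. A mixture of Gaussians centered on an $r$-net has the required relative entropy, but need not be log-concave. We use $\varphi_C$ instead, with $C$ the convex hull of the net, and show that passing to the hull costs little.

Estimates of this kind, with logarithmic losses, originate in the work of Milman and Szarek on their "geometric lemma" [14]. We prove the form we need directly, by combining Maurey's sampling argument with repeated rounding of midpoints.

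**Lemma 2.** *For every $r\in(0,\Delta]$, the pair $\big(2H_K(r),\ 2r\log_2(2\Delta/r)\big)$ is admissible for $K$.*

*Proof.* Let $H:=H_K(r)$, let $S$ be an $r$-net with $|S|=e^H$, and put $C:=\operatorname{conv}S$. Let $\Pi:K\to S$ select a nearest point of $S$. Since $K$ is convex, we can define
$$
E:=\Big\{\frac{s+s'}2-\Pi\Big(\frac{s+s'}2\Big):s,s'\in S\Big\}.
$$
We have $E\subset r\mathbb B$ and $|E|\le e^{2H}$. Thus $\omega(E)\le2r\sqrt H$ by (6).

Let $S_j$ be the set of averages of $2^j$ points of $S$, with repetitions allowed. We claim that
$$
S_j\subseteq S+j\operatorname{conv}E.
$$
This is clear for $j=0$, and the induction step is
$$
S_{j+1}=\tfrac12(S_j+S_j)\subseteq\tfrac12(S+S)+j\operatorname{conv}E\subseteq S+(j+1)\operatorname{conv}E.
$$
So $S_j$ is covered by $e^H$ translates of $j\operatorname{conv}E$. Subadditivity and (5) yield
$$
\ln W_\sigma(S_j)\le H+2jr\sqrt H/\sigma.\tag{15}
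$$

Now take $j:=\lceil2\log_2(\Delta/r)\rceil$. Every $w\in C$ is the mean of a distribution on $S$. The average $Y\in S_j$ of $2^j$ independent samples from it satisfies $\mathbb EY=w$ and $\mathbb E\|Y-w\|^2\le\Delta^2/2^j\le r^2$. Consequently $\mathbb E\|y-Y\|^2\le\|y-w\|^2+r^2$ for every $y$, and so
$$
\operatorname{dist}(y,S_j)^2\le\operatorname{dist}(y,C)^2+r^2.
$$
It follows that
$$
\ln W_\sigma(C)\le\ln W_\sigma(S_j)+r^2/(2\sigma^2).\tag{16}
$$

Each $w\in K$ is within distance $r$ of $C$. By (7), (15) and (16),
$$
\mathrm{KL}\big(\mathcal N(w,\sigma^2I)\|\varphi_C\big)\le H+\frac{2jr\sqrt H}\sigma+\frac{r^2}{\sigma^2}\le2H+\frac{(1+j^2)r^2}{\sigma^2}.
$$
Finally, $\sqrt{1+j^2}\le1+j\le2\log_2(2\Delta/r)$. $\square$

We can now state the main result.

**Theorem 2.** *Let Assumptions A.1 and A.2 hold, and let $R\ge\max\{1,\|\lambda^\star\|\}$ and $r\in(0,\Delta]$. Run Algorithm 1 with the pair of Lemma 2 for $K$, and with $\Lambda=2R\,\mathbb B$ and the pair $(0,2R)$. Then it returns an $\epsilon$-solution of (1) after at most*
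$$
\boxed{\ 1+22\,H_K(r)+352\,\frac{\sqrt L\,R\,r}\epsilon\,\log_2\frac{2\Delta}r\ }\tag{17}
$$
*iterations.*

*More generally, let $\Lambda$ be any compact convex set of radius $\Delta'>0$, and let $s\in(0,\Delta']$. With the pairs of Lemma 2 for both sets, the algorithm achieves (4) after at most*
$$
1+22\big(H_K(r)+H_\Lambda(s)\big)+352\,\frac{\sqrt L\,rs}\epsilon\,\log_2\frac{2\Delta}r\,\log_2\frac{2\Delta'}s
$$
*iterations.*

*Proof.* Substitute the stated pairs into (12). For the first assertion, use the discussion after (4). $\square$

**Remark 2 (Comparison with (2)).** At $r=\Delta$, the bound (17) equals $1+352\sqrt LR\Delta/\epsilon$. For $M=I$ and $K=\mathcal U$, this recovers (2) for the Euclidean prox-function.

Consider now any other prox-function, strongly convex in any norm, with minimizer $u_c$ on $\mathcal U$. Using the induced norm of $A$, strong convexity gives $\|A(u-u_c)\|\le\|A\|\sqrt{2D_{\mathcal U}/\mu_p}$ on $\mathcal U$. Hence (17), with $M=A$, $K=A\mathcal U$ and $r=\Delta$, is at most of the order (2) for every prox-function. The subproblem for $M=A$ may, however, be harder to solve.

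**Remark 3 (Unknown $R$).** Let $\Phi(r,\rho)$ denote (17) with $2R$ replaced by $\rho$. It bounds the length of a run with $\Lambda=\rho\mathbb B$, whatever the size of $\lambda^\star$.

For $i=1,2,\dots$, perform a run with parameters satisfying $\Phi(r,\rho)\le2^i$, taking $\rho$ at least half of its supremum under this constraint. Once $2^i\ge\Phi(r_0,4R)$ for some $r_0$, we have $\rho\ge2R$, so this run and all later ones return $\epsilon$-solutions. The total cost through the first such run is at most $4\Phi(r_0,4R)\le8\Phi(r_0,2R)$. As in [21], the parameters can therefore be chosen without knowing $\lambda^\star$.

## 5 A lower complexity bound

We give the competing methods a stronger oracle than (8). They know $A,B,c$ and the compact sets $\mathcal U,\mathcal V$. In one *call*, a method submits any lower semicontinuous function $\psi$ with values in $\mathbb R\cup\{+\infty\}$ that is finite somewhere on $\mathcal U$. It receives a minimizer of $g+\psi$ over $\mathcal U$, chosen by the oracle, and the value of $g$ there. It may instead make the corresponding call to $h$ on $\mathcal V$.

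This model includes all prox-functions and the sharp-operators of [21]. One iteration of Algorithm 1 uses two calls. The proof below splits a chain between two functions, following the idea of [26].

**Theorem 3.** *Let $N\ge0$ be an integer and put $d:=2N+3$. Suppose that $P\in\mathbb R^{d\times p}$ and $Q\in\mathbb R^{d\times n}$ have orthonormal rows, and that*
$$
PK\supseteq y_0+r\mathbb B,\qquad Q\Lambda\supseteq s\mathbb B.
$$
*For every deterministic method making at most $N$ calls, there is an instance of (1) with $\mathcal U=K$, $\|A\|^2=L$ and a multiplier in $\Lambda$, on which the output $\bar x\in\mathcal U\times\mathcal V$ satisfies*
$$
|f(\bar x)-f^\star|\ge\frac{\sqrt L\,rs}{3(N+2)}.
$$

*Proof.* Take $A=\sqrt L\,Q^TP$, $B=-\sqrt L\,Q^T$ and $c=0$, so that the constraint reads $v=Pu$. Let $\mathcal V\subset\mathbb R^d$ be a ball containing $PK$ in its interior. Put $J:=N+1$ and $\beta:=s\sqrt{L/2}$.

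For orthonormal vectors $o_1,\dots,o_J\in\mathbb R^d$, to be chosen below, define
$$
t_0:=r/\sqrt J,\qquad t_i(y):=\langle o_i,y-y_0\rangle\quad(1\le i\le J),\qquad t_{J+1}:=0,
$$
and the links $\chi_i:=t_i-t_{i+1}$ for $0\le i\le J$. Let
$$
g(u):=\beta\Big(\sum_{i\in I,\ i\text{ even}}\chi_i(Pu)^2\Big)^{1/2},\qquad
h(v):=\beta\Big(\sum_{i\in I,\ i\text{ odd}}\chi_i(v)^2\Big)^{1/2}.
$$
The *open* instance has $I=\{0,\dots,J-1\}$, and the *closed* instance has $I=\{0,\dots,J\}$.

*Optimal values.* All links of the open instance vanish at $y_0+t_0\sum_io_i\in PK$, so its optimal value is $0$. In the closed instance, the $J+1$ links sum to $t_0$ at every point. Its optimal value is therefore at least $\beta t_0/\sqrt{J+1}\ge\beta r/(N+2)$.

*Multipliers.* The odd links have mutually orthogonal gradients of norm at most $\sqrt2$. Hence $h$ is $\sqrt L s$-Lipschitz. By the subdifferential sum rule, there is $y^\star\in\partial h(Pu^\star)$ such that $u^\star$ minimizes $g(u)+\langle y^\star,Pu\rangle$ on $K$. Since $\|y^\star\|\le\sqrt Ls$, some $\lambda^\star\in\Lambda$ has $Q\lambda^\star=-y^\star/\sqrt L$. This vector satisfies (3).

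*The resisting oracle.* Let $j$ be the number of vectors $o_i$ chosen so far, initially $0$. Before a call to $g$, make $j$ odd, and before a call to $h$, make $j$ even, by choosing one more vector if necessary. Answer the call using only the links with index less than $j$. Record $P\tilde u-y_0$ or $\tilde v-y_0$, according to the answer. Every new vector $o_i$ is chosen orthogonal to the previous ones and to all recorded vectors.

When the method stops, $j\le N<J$. Record $P\bar u-y_0$ and $\bar v-y_0$, and choose the remaining vectors by the same rule. Each choice is subject to at most $2N+2<d$ orthogonality conditions, so it is possible.

At each call, link $j$ belongs to the other function. All omitted links of the queried function thus have index greater than $j$, and they vanish at the answer. Adding them does not change the value at the answer and cannot decrease it elsewhere. Hence every answer is valid for both instances.

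Finally, $\chi_J$ vanishes at $P\bar u$ and at $\bar v$, so $f(\bar x)$ is the same in both instances. In one of them, the error is at least $\beta r/(2(N+2))$. This proves the claim, since $2\sqrt2<3$. $\square$

## 6 Application to structured domains

In this section $M=I$, $\mathcal U=K\subset\mathbb R^p$, $R\ge1$, and
$$
\kappa:=\sqrt L\,R/\epsilon.
$$
Let $N^\star$ be the least number of calls with which a deterministic method finds an $\epsilon$-solution of every instance having this domain, $\|A\|^2\le L$, compact $\mathcal V$, and a multiplier of norm at most $R$.

Kashin's theorem [7] provides a $d$-dimensional subspace of $\mathbb R^{2d}$ on which $\|y\|_1\ge c_0\sqrt d\,\|y\|$, with $c_0>0$ universal. By duality, the projection of $[-\theta,\theta]^{2d}$ onto this subspace contains a ball of radius $c_0\theta\sqrt d$. Apply Theorem 3 with $Q=I$, $\Lambda=R\mathbb B$ and $d=2N^\star+3$. It gives a universal $C_0\ge1$ such that
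$$
K\text{ contains a }2d\text{-dimensional cube of half-side }\theta\quad\Longrightarrow\quad\kappa\theta\le C_0\sqrt d.\tag{18}
$$
The cube may have any position and orientation.

### 6.1 Domains with polynomial entropy

For polynomial entropy, the logarithm in (17) can be removed except at one exponent.

**Corollary 1.** *Suppose that $H_K(t)\le(b/t)^a$ for all $t>0$, where $a>0$ and $a\ne2$. With a suitable admissible pair, Algorithm 1 finds an $\epsilon$-solution in*
$$
O\big(1+(b\kappa)^{a/(1+a)}\big)
$$
*iterations. The implied constant depends only on $a$.*

*Proof.* Fix $m>0$, put $r:=bm^{-1/a}$, and take an $r$-net $S$ with $|S|\le e^m$. Dudley's inequality [24, Corollary 2.2.8] gives, for compact $K'\subseteq K$,
$$
\omega(K')\le C_1\int_0^{\operatorname{diam}K'}\sqrt{H_{K'}(t)}\,dt
$$
with a universal $C_1$. Moreover, $H_{K'}(t)\le H_K(t/2)$. Below, $c_a$ denotes constants depending only on $a$.

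If $a<2$, each of the sets $K\cap(y+r\mathbb B)$, $y\in S$, has width at most
$$
C_1\int_0^{2r}(2b/t)^{a/2}dt\le c_ar\sqrt m.
$$
These sets cover $K$, so $\ln W_\sigma(K)\le m+c_ar\sqrt m/\sigma$ by (5). We use (7) with $C=K$.

If $a>2$, then
$$
\omega(S)\le C_1\Big(r\sqrt m+\int_r^\infty(2b/t)^{a/2}dt\Big)\le c_ar\sqrt m.
$$
We use (5) and (7) with $C=\operatorname{conv}S$.

In both cases, Young's inequality shows that $(2m,c_ar)$ is admissible. Theorem 1 gives $O(1+m+b\kappa m^{-1/a})$ iterations. Choose $m=(b\kappa)^{a/(1+a)}$. $\square$

For each domain in the next corollary, the bound (2) with the Euclidean prox-function has order $\kappa$.

**Corollary 2.** *The following bounds hold, with constants independent of $p$ and $\kappa$.*

| Domain $K$ | Iterations of Algorithm 1 | Lower bound on $N^\star+1$ |
|---|---|---|
| $0\le w_1\le\dots\le w_p\le p^{-1/2}$ | $O(1+\kappa^{1/2})$ | $\Omega(\min\{p,\kappa^{1/2}\})$ |
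| $\lvert w_i\rvert\le i^{-1/2-1/a}$ for all $i$, with $a>0$, $a\ne2$ | $O(1+\kappa^{a/(1+a)})$ | $\Omega(\min\{p,\kappa^{a/(1+a)}\})$ |
| $\lVert w\rVert_q\le1$, with $1\le q<2$ | $O\big(1+(\ln2p)^{\frac{2-q}{2+q}}\kappa^{\frac{2q}{2+q}}\big)$ | $\Omega\big(\min\{p,\kappa^{\frac{2q}{2+q}}\}\big)$ |

*Proof.* Put $d:=2N^\star+3$. The lower bounds are immediate if $2d>p$, so we assume $2d\le p$ when proving them.

*Monotone vectors.* Monotone functions with values in $[0,1]$ have $L_2$-entropy $O(1/t)$ under every probability measure [24, Theorem 2.7.5]. With the uniform measure on $p$ points, Corollary 1 applies with $a=1$.

For the lower bound, split the indices into $2d$ consecutive blocks of size at least $p/(4d)$. Let $w$ be constant on block $i$, with any value in $p^{-1/2}[\frac{i-1}{2d},\frac i{2d}]$. These vectors lie in $K$ and include a cube of half-side $(4d)^{-3/2}$. Apply (18).

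*Boxes.* Put $\tau:=1/2+1/a$ and fix an integer $k\ge1$. Round the coordinates $i\le k$ toward zero to multiples of $k^{-\tau}$, and set the others to zero. This produces at most $\prod_{i\le k}3(k/i)^\tau\le(3e^\tau)^k$ points, with squared error at most $(1+a/2)k^{-2/a}$. Thus Corollary 1 applies with $b$ depending only on $a$. The first $2d$ coordinates contain a cube of half-side $(2d)^{-\tau}$, and (18) gives the lower bound.

*Balls.* For real $k>0$, put $r:=k^{1/2-1/q}$. Separating the entries of magnitude greater than $k^{-1/q}$ shows that $K\subseteq C+r\mathbb B$, where $C$ is the $\ell_1$ ball of radius $r\sqrt k$. By (5)–(7), the relative entropy in Definition 2 is at most
$$
\frac{r\sqrt{2k\ln2p}}\sigma+\frac{r^2}{2\sigma^2}\le k\ln2p+\frac{r^2}{\sigma^2}.
$$
Apply Theorem 1 with $k=(\kappa/\ln2p)^{2q/(2+q)}$. For the lower bound, use (18) with the cube of half-side $(2d)^{-1/q}$. $\square$

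### 6.2 Unconditional domains

A set is *unconditional* if it is invariant under all changes of coordinate signs. For such domains, (17) determines the complexity within one logarithm, with no assumption on the growth of the entropy.

**Corollary 3.** *Let $K$ be unconditional, and let $\bar N$ be the infimum of (17) over $r\in(0,\Delta]$. For a universal constant $C_2$ and every $\epsilon>0$,*
$$
\tfrac12N^\star\le\bar N\le C_2\,(N^\star+1)\ln(2p+\kappa\Delta).
$$

*Proof.* The first inequality follows from Theorem 2. For the second, put $d:=2N^\star+3$ and $k:=4d$. Take $w\in K$, and let $t$ be the norm of what remains after deleting its $k$ entries of largest magnitude.

Suppose that $t>0$. We claim that there are $2d$ disjoint index sets on each of which $w$ has norm at least $t/\sqrt k$. If the $k$th largest magnitude is at least $t/\sqrt k$, singletons suffice. Otherwise, group the remaining entries greedily into sets with squared norm in $[t^2/k,2t^2/k)$. The leftover has squared norm less than $t^2/k$, so there are more than $(k-1)/2$ groups, and hence at least $2d$.

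Since $K$ is convex and unconditional, it contains the cube of half-side $t/\sqrt k$ whose axes are the restrictions of $w$ to these sets. By (18),
$$
t\le\bar t:=2C_0d/\kappa.
$$

Every point of $K$ is therefore within distance $\bar t$ of a $k$-sparse vector in $\Delta\mathbb B$. The volumetric bound covers these sparse vectors by at most $p^k(1+2\Delta/\bar t)^k$ balls of radius $\bar t$. Moving the centers into $K$, we obtain
$$
H_K(4\bar t)\le k\ln\big(p(1+2\Delta/\bar t)\big).
$$
Take $r=\min\{4\bar t,\Delta\}$ in (17). Since $\Delta/\bar t\le\kappa\Delta$ and $\kappa r\le8C_0d$, all three terms are $O(d\ln(2p+\kappa\Delta))$. $\square$

## 7 Concluding remarks

The bound (2) uses only the size of the primal domain. Theorem 2 also uses its covering numbers, and this lowers the exponent of $1/\epsilon$ whenever the entropy is polynomially bounded. Each iteration still solves one subproblem in each block, and the output is still a weighted average of their solutions.

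We have not proved that (17) is nearly optimal for every convex domain, and our lower bound covers deterministic methods only. The general density in Lemma 2 uses a net that may be exponentially large. For monotone vectors, boxes with $a<2$, and $\ell_q$ balls, evaluating the unnormalized density requires only a Euclidean projection onto $K$ or onto an $\ell_1$ ball. Whether the same rates can be reached with center updates as cheap as a momentum step is left open.

## Appendix: The proof of Lemma 1

Put $w^\star:=Mu^\star$ and $\tilde w:=M\tilde u$. The optimality conditions of the two subproblems in (8) give
$$
g(\tilde u)-g(u^\star)\le\langle A_0^T\hat\lambda-\gamma\delta,\ \tilde w-w^\star\rangle,\qquad
h(\tilde v)-h(v^\star)\le\langle\tilde\lambda,\ B\tilde v-Bv^\star\rangle.
$$
Feasibility of $x^\star$ implies $B\tilde v-Bv^\star=A_0(w^\star-\tilde w)-\xi$. Adding the two inequalities and using $\tilde\lambda-\hat\lambda=\eta\xi$, we get
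$$
f(\tilde x)-f^\star\le\langle\gamma\delta+\eta A_0^T\xi,\ w^\star-\tilde w\rangle-\langle\tilde\lambda,\xi\rangle.
$$
Adding $\langle\lambda,\xi\rangle$ to both sides proves (10).

Next, (9) gives
$$
q=\gamma\|\delta\|^2+\eta\langle\xi,A_0\delta\rangle+\eta\|\xi\|^2.
$$
Since $\eta\|A_0\|^2\le\gamma$, we have
$$
\begin{aligned}
\gamma^{-1}\|\gamma\delta+\eta A_0^T\xi\|^2+\eta\|\xi\|^2
&\le\gamma\|\delta\|^2+2\eta\langle\xi,A_0\delta\rangle+2\eta\|\xi\|^2\\
&=2q-\gamma\|\delta\|^2\le2q.
\end{aligned}
$$
This is (11). $\square$
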